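\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{fullpage}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\ve}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\Poll}{\operatorname{Poll}}
\newcommand{\Select}{\operatorname{Select}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}

\begin{document}

\title{Direct Search Without a Forcing Constant:\\ The Cost of Returning a Stationary Point from Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of an $L$-smooth function of $n$ variables when the only available operation is to ask which of two points is better. The standard complexity bounds for direct search need more than this: they rest on a {\em sufficient decrease} test, which measures how much better a point is. Without such a test, known polynomial bounds for nonconvex functions apply to an unidentified or randomly chosen iterate, since comparisons do not reveal the size of the gradient.

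We show that comparisons can nevertheless certify stationarity, and we determine the cost up to absolute constants. Let $\Delta$ bound the initial optimality gap and $R$ the diameter of the initial level set. For small $\epsilon$ and large $n$, the number of comparisons needed to {\em return} a point with gradient norm at most $\epsilon$, with failure probability $\delta\in[0,1/4]$, is
\[\Theta\left(\frac{nL\Delta}{\epsilon^2}\,\min\left\{\frac{1}{\delta},\;R\sqrt{\frac{L}{\Delta}}\right\}\right).\]
With sufficient decrease tests it is $\Theta(nL\Delta/\epsilon^2)$. The lower bounds hold for all randomized algorithms. The deterministic upper bound is attained by a simple method which we call {\em ordinal direct search (ODS)}. In its parameter-free form ODS needs $O(nL^2R^2/\epsilon^2)$ comparisons, which is optimal in terms of $n$, $L$, $R$ and $\epsilon$. On convex and strongly convex functions ODS matches direct search with the best forcing constant, without knowing $L$.
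\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{eq:main}\min_{x\in\R^n} f(x),\end{equation}
where $f$ has an $L$-Lipschitz gradient and may be nonconvex. We can access $f$ only through {\em comparisons}: given $x$ and $y$, we learn the sign of $f(x)-f(y)$. The goal is to return an {\em $\epsilon$-stationary point}, that is, a point $x$ with $\|\nabla f(x)\|\leq\epsilon$. We call a method {\em ordinal} if it uses nothing but comparisons.

Classical direct search methods are ordinal \cite{HJ,Torczon,AD,KLT}. Their complexity theory, however, was developed for a modification in which a step of length $\alpha$ is accepted only if it decreases $f$ by at least $c\alpha^2$. Here $c>0$ is the {\em forcing constant}. Under this rule Vicente \cite{Vicente} proved that $O(n^2/\epsilon^2)$ evaluations suffice, and Dodangeh and Vicente \cite{DV} treated convex functions; see \cite{survey} for a survey. Kone\v{c}n\'y and Richt\'arik \cite{KR} then asked which ingredients of direct search these bounds really need. Their {\em simplified direct search} (SDS) moves while sufficient decrease is available and halves the stepsize otherwise. The point $x_k$ at which it abandons the stepsize $\alpha_k=\alpha_0/2^k$ satisfies
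\begin{equation}\label{eq:SDS}\|\nabla f(x_k)\|\leq \frac{(L/2+c)\,\alpha_k}{\mu},\end{equation}
where $\mu$ is the cosine measure of the set of search directions.

\subsection{Removing the last parameter}

After an automatic choice of $\alpha_0$, the only parameter of SDS is $c$. It has two drawbacks. Its best value is $L/2$, which is rarely known, and it is the only reason why SDS needs numerical function values. Setting $c=0$ preserves \eqref{eq:SDS}, but destroys the bound on the work needed to reach $x_k$. What remains is a count of mesh points, which is exponential in $n$.

There is a reason to suspect that the forcing constant cannot be removed. Take $f(x)=\varphi(\ve{e_1}{x})$ with $\varphi'>0$. The outcomes of all comparisons are independent of $\varphi$, so a deterministic ordinal method returns the same point for every $\varphi$. We can then make $\varphi'$ equal to $2\epsilon$ at that point, while keeping $f$ $L$-smooth with a range of only $O(\epsilon^2/L)$. This suggests that an ordinal method may pass through stationary points but cannot recognize one in reasonable time. We address the following question.

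\begin{quote}
Can an ordinal method name an $\epsilon$-stationary point after polynomially many comparisons? If so, how much does it lose against methods that can test for sufficient decrease?
\end{quote}

The example above has unbounded level sets, and this turns out to be the only obstruction. In a bounded level set, a long descending path is much longer than the chord joining its endpoints. The chord passes through all the function values seen along the path, so it can serve as a ruler. By comparing points of the path with points of the chord we can locate a step whose decrease is provably small. The loss against sufficient decrease is governed by the length of this ruler.

\subsection{Outline}

Section~\ref{sec:contrib} lists the results and relates them to earlier work. The method is described in Section~\ref{sec:ODS}, its initialization in Section~\ref{sec:init}, and two ways of polling in Section~\ref{sec:polls}. Section~\ref{sec:analysis} contains its complexity analysis. In Section~\ref{sec:price} we prove the main result, Theorem~\ref{thm:main}, which includes the matching lower bound. Section~\ref{sec:conclusion} concludes.

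\section{Contributions}\label{sec:contrib}

Throughout, $\Delta$ is an upper bound on $f(x_0)-\inf f$, and $R$ is an upper bound on the diameter of the level set $\{x: f(x)\leq f(x_0)\}$.

\textbf{1. Certified stationarity from comparisons.} We propose {\em ordinal direct search} (ODS), a deterministic ordinal method whose iterates satisfy
\[\|\nabla f(x_k)\|\leq \frac{4L\alpha_k}{\mu}\qquad\text{for all }k\geq 0.\]
Up to the factor 4, this is \eqref{eq:SDS} with the ideal forcing constant. The work needed to reach $x_k$ is polynomial in $n$ and $R/\alpha_k$. As far as we know, this is the first deterministic ordinal method with a polynomial bound for returning a stationary point of a nonconvex function.

\textbf{2. The price of dropping sufficient decrease.} Allow failure probability $\delta\in[0,1/4]$ and let
\begin{equation}\label{eq:Gamma}\Gamma\eqdef\min\left\{\frac1\delta,\;R\sqrt{\frac L\Delta}\right\}.\end{equation}
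Theorem~\ref{thm:main} shows that the best ordinal method needs $\Theta(\Gamma\, nL\Delta/\epsilon^2)$ comparisons, while the best method with sufficient decrease tests needs $\Theta(nL\Delta/\epsilon^2)$ tests. The lower bounds require $\epsilon$ to be small and $n$ to be polynomially large. Three cases deserve mention.
\begin{itemize}
\item For deterministic methods the complexity is $\Theta(nL^{3/2}\Delta^{1/2}R/\epsilon^2)$. The gap $\Delta$ in the familiar bound is replaced by the geometric mean of $\Delta$ and $LR^2$.
\item If only $L$ and $R$ are prescribed, the complexity is $\Theta(nL^2R^2/\epsilon^2)$. Here neither sufficient decrease nor randomization helps.
\item If only $L$ and $\Delta$ are prescribed, the complexity is $\Theta(nL\Delta/(\delta\epsilon^2))$. So confidence cannot be raised at the usual cost of $\log(1/\delta)$ repetitions.
\end{itemize}

\textbf{3. No price for not knowing $L$.} The bounds for SDS in \cite{KR} grow by a factor of order $L/c+c/L$ when $c$ is mistuned. ODS has no such factor; see Table~\ref{tab:summary}. It has one optional input, a length $s$. The value $s=\infty$ is always valid and $s=0$ is valid for convex functions; the two can be combined so that no choice is needed. Only the second row of the table uses prior knowledge.

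\begin{table}[!h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Class & Goal & SDS with $c=L/2$ \cite{KR} & ODS & $s$ & Thm\\
\hline
nonconvex & $\|\nabla f(x)\|\leq\epsilon$ & $n^2L^2R^2/\epsilon^2$ & $nL^2R^2/\epsilon^2$ & $\infty$ & \ref{thm:nonconvex}\\
nonconvex & $\|\nabla f(x)\|\leq\epsilon$ & $n^2L\Delta/\epsilon^2$ & $nL^{3/2}\Delta^{1/2}R/\epsilon^2$ & $\sqrt{\Delta/L}$ & \ref{thm:nonconvex}\\
convex & $f(x)-f^*\leq\epsilon$ & $n^2LR^2/\epsilon$ & $nLR^2/\epsilon$ & $0$ & \ref{thm:convex}\\
$\lambda$-strongly convex & $f(x)-f^*\leq\epsilon$ & $n^2\frac L\lambda\log\frac1\epsilon$ & $n\frac L\lambda\log\frac1\epsilon$ & $0$ & \ref{thm:strong}\\
\hline
\end{tabular}
\caption{Leading terms of the bounds. The first two bounds for ODS are optimal among ordinal methods. The factor $n$ comes from the poll of Proposition~\ref{prop:tournament}; with coordinate polling it becomes $n^2$.}\label{tab:summary}
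\end{table}

\textbf{4. Wider context.} For convex functions, ordinal methods are well developed \cite{JNR,KNT,LGK,SX}, and accelerated rates are available \cite{ZL,RM}. We do not improve those rates. Our convex results serve to show that SDS loses nothing when its forcing constant is removed. Recognizing a good point is not an issue there, as one can return the best point seen.

For nonconvex functions, the stochastic three points method \cite{BGR} needs $O(n/\epsilon^2)$ comparisons, and normalized gradient descent with estimated directions needs $\tilde O(n/\epsilon^2)$ \cite{ZL}. Wang et al.\ \cite{Wang} improve the exponent of $\epsilon$ when the Hessian is Lipschitz. To our knowledge, all such guarantees concern some iterate among many, or a random one. The branch $1/\delta$ of our upper bound is the familiar random iterate argument \cite{GL}. What is new is the other branch, and the proof that nothing beats the better of the two.

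Several of our tools have precedents. The stopping rule of ODS compares the distance covered with the number of steps, as does cumulative stepsize adaptation in evolution strategies \cite{HO}. Gradient directions are recovered from comparisons in \cite{KNT,ZL,Tao,SX}; Proposition~\ref{prop:tournament} is a deterministic constant-accuracy version suited to our needs. Our lower bound starts from the randomly rotated chains of Carmon et al.\ \cite{CDHS}, and counts comparison outcomes as in \cite{TG}. Dimension-dependent lower bounds for nonconvex problems with value oracles appear in \cite{Zhang26,XY}. Chewi et al.\ \cite{CBS} showed in one dimension that access to function values can replace randomization for methods that see derivatives. Theorem~\ref{thm:main} exhibits a related effect for comparisons.

\section{Ordinal Direct Search}\label{sec:ODS}

The following two assumptions are in force until the end of Section~\ref{sec:analysis}.

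\begin{ass}[$L$-smoothness]\label{ass:smooth}
$\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|$ for all $x,y\in\R^n$.
\end{ass}

\begin{ass}[Bounded level set]\label{ass:level}
The set $\{x: f(x)\leq f(x_0)\}$ has diameter at most $R<\infty$.
\end{ass}

They imply that $f$ has a minimizer $x_*$, and that $f^*\eqdef f(x_*)$ satisfies $f(x_0)-f^*\leq LR^2/2$. The method is given neither $L$ nor $R$.

\subsection{Two building blocks}

The first block proposes a step. We isolate the one property that we need, and give examples in Section~\ref{sec:polls}.

\begin{defn}[Poll]
Let $0<\mu\leq1$. A {\em $(P,\mu)$-poll} is a deterministic ordinal procedure which, given $x$ and $\alpha>0$, returns a point $x^+=\Poll(x,\alpha)$ with $\|x^+-x\|=\alpha$ such that, for every $L$ and every $L$-smooth $f$,
\begin{equation}\label{eq:poll}f(x)-f(x^+)\geq \mu\alpha\|\nabla f(x)\|-L\alpha^2.\end{equation}
It makes at most $P$ comparisons, including one of $x^+$ with $x$. The poll {\em fails} if $f(x^+)\geq f(x)$.
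\end{defn}

By \eqref{eq:poll}, a failed poll proves that $\|\nabla f(x)\|\leq L\alpha/\mu$. A poll with small decrease would prove almost as much, if we could tell that the decrease is small. The second block, Algorithm~\ref{alg:select}, does this.

\begin{algorithm}[!h]
\begin{enumerate}
\item INPUT: points $y_0,\dots,y_l$, where $l\geq1$
\item Let $q_t=y_0+\frac tl(y_l-y_0)$ for $t=0,\dots,l$; set $i\leftarrow0$ and $j\leftarrow l$
\item {\bf while} $j-i>1$
\begin{itemize}
\item $t\leftarrow\lfloor(i+j)/2\rfloor$
\item {\bf if} $f(y_t)\leq f(q_t)$ {\bf then} $i\leftarrow t$ {\bf else} $j\leftarrow t$
\end{itemize}
\item OUTPUT: $\Select(y_0,\dots,y_l)=y_i$
\end{enumerate}
\caption{Measuring a path against its chord}\label{alg:select}
\end{algorithm}

\begin{lem}[Ordinal mean value lemma]\label{lem:select}
Algorithm~\ref{alg:select} makes at most $\lceil\log_2l\rceil$ comparisons and returns a point $y_i$ with $i<l$ such that
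\begin{equation}\label{eq:select}f(y_i)-f(y_{i+1})\leq f(q_i)-f(q_{i+1})\qquad\text{and}\qquad f(q_{i+1})\leq f(y_{i+1}).\end{equation}
\end{lem}
\begin{proof}
The inequalities $f(y_i)\leq f(q_i)$ and $f(y_j)\geq f(q_j)$ hold at the start, since $q_0=y_0$ and $q_l=y_l$. Each bisection step preserves them, and $j=i+1$ after at most $\lceil\log_2l\rceil$ steps.
\end{proof}

\subsection{The method}

ODS (Algorithm~\ref{alg:ODS}) accepts every step that decreases $f$. It halves the stepsize when a poll fails, or when the path has become long in relation to the region it occupies. In the second case it goes back to the point chosen by Algorithm~\ref{alg:select}.

\begin{algorithm}[!h]
\begin{enumerate}
\item INPUT: $x_0\in\R^n$; stepsize $\alpha_0>0$; a $(P,\mu)$-poll; length $s\in[0,\infty]$ (default $s=\infty$)
\item For $k=1,2,\dots$ set $\alpha_k=\alpha_{k-1}/2$ and $y_0=x_{k-1}$, and repeat for $l=1,2,\dots$ until $x_k$ is defined:
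\begin{itemize}
\item Let $y_l=\Poll(y_{l-1},\alpha_k)$ and $\rho_l=\max_{t\leq l}\|y_t-y_0\|$
\item {\bf if} the poll failed {\bf then} $x_k=y_{l-1}$
\item {\bf else if}
\begin{equation}\label{eq:stop}l\alpha_k^2\geq\rho_l\left(\frac{4\alpha_k}{\mu}+\min\{\rho_l,s\}\right)\end{equation}
{\bf then} $x_k=\Select(y_0,\dots,y_l)$
\end{itemize}
\end{enumerate}
\caption{Ordinal Direct Search (ODS)}\label{alg:ODS}
\end{algorithm}

Condition \eqref{eq:stop} involves only lengths. For $s=0$ it says that the path has advanced by at most $\mu\alpha_k/4$ per step. For $s=\infty$ it also requires $\rho_l\leq\alpha_k\sqrt l$, so the path has spread no farther than a random walk would.

\begin{lem}\label{lem:work}
Let $l_k$ be the number of polls in iteration $k$, and let $R_k=\sup\{\|y-x_{k-1}\|: f(y)\leq f(x_{k-1})\}$.
\begin{itemize}
\item[(i)] For all $k\geq1$ we have $f(x_k)\leq f(x_{k-1})$, $R_k\leq R$ and
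\begin{equation}\label{eq:lk}l_k\leq1+\frac{4R_k}{\mu\alpha_k}+\frac{R_k\min\{R_k,s\}}{\alpha_k^2}.\end{equation}
\item[(ii)] The number $N(k)$ of comparisons needed to reach $x_k$ is at most $(P+1)\sum_{j=1}^kl_j$.
\end{itemize}
\end{lem}
\begin{proof}
Until a poll fails, the values $f(y_t)$ decrease. Hence $\rho_l\leq R_k$ for such $l$, and \eqref{eq:stop} holds as soon as $l$ reaches the sum of the last two terms in \eqref{eq:lk}. The point $x_k$ belongs to the descending path, so $f(x_k)\leq f(x_{k-1})$, and $R_k\leq R$ by induction. Iteration $j$ costs at most $Pl_j+\lceil\log_2l_j\rceil\leq(P+1)l_j$ comparisons.
\end{proof}

\section{Initialization}\label{sec:init}

As in \cite{KR}, it is convenient to start from a failed poll.

\begin{ass}[Initialization]\label{ass:init}
$\Poll(x_0,\alpha_0)$ fails.
\end{ass}

This can be arranged by doubling any initial guess $\tilde\alpha>0$ until the poll at $x_0$ fails.

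\begin{lem}\label{lem:init}
Doubling stops after at most $2+\max\{0,\log_2(R/\tilde\alpha)\}$ polls, with $\alpha_0\leq\max\{\tilde\alpha,2R\}$.
\end{lem}
\begin{proof}
By Assumption~\ref{ass:level}, every poll at $x_0$ with stepsize larger than $R$ fails.
\end{proof}

The guess $\tilde\alpha$ therefore affects the bounds below only through an additive logarithmic term.

\section{Two polls}\label{sec:polls}

Let $D$ be a finite set of unit vectors with positive {\em cosine measure} $\mu=\min_{\|v\|=1}\max_{d\in D}\ve vd$. Returning the best of the points $x+\alpha d$, $d\in D$, is a $(|D|,\mu)$-poll. Indeed, for every unit vector $d$,
\begin{equation}\label{eq:taylor}\left|f(x+\alpha d)-f(x)-\alpha\ve{\nabla f(x)}d\right|\leq\tfrac L2\alpha^2,\end{equation}
and some $d\in D$ has $\ve{-\nabla f(x)}d\geq\mu\|\nabla f(x)\|$. The leading terms of our bounds depend on the poll through $P/\mu^2$. For $D=\{\pm e_1,\dots,\pm e_n\}$ this equals $2n^2$.

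To match the lower bound we need $P/\mu^2=O(n)$. This is achieved by a knockout tournament in which the winner of a match is a combination of the two players (Algorithm~\ref{alg:tournament}).

\begin{algorithm}[!h]
\begin{enumerate}
\item INPUT: $x\in\R^n$, where $n\geq2$; stepsize $\alpha>0$. Let $\beta=\alpha/(7\sqrt n)$ and form the list $e_1,\dots,e_n$
\item For $j=1,\dots,J=\lceil\log_2n\rceil$
\begin{itemize}
\item Split the list into consecutive pairs; an unpaired last vector is kept as it is
\item Replace each pair $(u,v)$ by a minimizer of $f(x+\beta d)$ among $4(j+1)$ equally spaced points $d$ on the unit circle of $\operatorname{span}\{u,v\}$
\end{itemize}
\item OUTPUT: $x^+=x+\alpha d$, where $d$ is the remaining vector; compare $x^+$ with $x$
\end{enumerate}
\caption{Tournament poll}\label{alg:tournament}
\end{algorithm}

\begin{prop}\label{prop:tournament}
Algorithm~\ref{alg:tournament} is a $(23n,4/5)$-poll.
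\end{prop}
\begin{proof}
The vectors on the list are unit vectors supported on disjoint blocks of coordinates, and a match merges two blocks. In round $j$ the first block of every match has $2^{j-1}$ elements, so there are at most $n/2^{j-1}$ matches. The number of comparisons is thus at most $1+n\sum_{j\geq1}(4j+3)/2^{j-1}=22n+1$.

Let $g=-\nabla f(x)$, and let $g_I$ be its restriction to a block $I$. Put $\gamma_0=1$, $\nu_0=0$ and
\[\gamma_j=\gamma_{j-1}\cos\tfrac{\pi}{4(j+1)},\qquad\nu_j=\sqrt2\,\nu_{j-1}+L\beta.\]
We claim that after round $j$, a vector $u$ with block $I$ satisfies $|\ve gu|\geq\gamma_j\|g_I\|-\nu_j$. This is clear for $j=0$, and it is inherited by an unpaired vector. Let $d$ win a match between $u$ and $v$ in round $j$, and let $I$ be the merged block. By \eqref{eq:taylor}, followed by the induction hypothesis and the triangle inequality in $\R^2$,
\[\ve gd\geq\cos\tfrac{\pi}{4(j+1)}\sqrt{\ve gu^2+\ve gv^2}-L\beta\geq\gamma_j\|g_I\|-\nu_j.\]
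This proves the claim. The final vector is the winner of a match in round $J$, so it satisfies $\ve gd\geq\gamma_J\|g\|-\nu_J$. Now
\[\gamma_J\geq1-\sum_{j\geq1}\frac{\pi^2}{32(j+1)^2}\geq\frac45,\qquad\nu_J\leq\frac{\sqrt{2n}}{\sqrt2-1}L\beta\leq\frac{L\alpha}2,\]
and \eqref{eq:poll} follows from \eqref{eq:taylor}.
\end{proof}

\section{Complexity analysis}\label{sec:analysis}

Assumptions~\ref{ass:smooth}, \ref{ass:level} and \ref{ass:init} hold throughout this section.

\subsection{Key lemma}

\begin{lem}\label{lem:key}
Suppose that $s\geq\sqrt{\Delta/L}$, or that $f$ is convex. Then the iterates of Algorithm~\ref{alg:ODS} satisfy
\begin{equation}\label{eq:key}\|\nabla f(x_k)\|\leq\frac{4L\alpha_k}\mu,\qquad k\geq0.\end{equation}
\end{lem}
\begin{proof}
We use induction on $k$. If $\Poll(x_k,\alpha_k)$ fails, as it does for $k=0$, then \eqref{eq:key} follows from \eqref{eq:poll}. Otherwise $x_k=y_i$ was returned by Algorithm~\ref{alg:select}. Write $\alpha=\alpha_k$, $\rho=\rho_l$, $G=\|\nabla f(y_i)\|$ and $\eta=\|q_{i+1}-q_i\|\leq\rho/l$. By \eqref{eq:stop},
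\[\eta\leq\mu\alpha/4\qquad\text{and}\qquad\eta\min\{\rho,s\}\leq\alpha^2.\]
We claim that
\begin{equation}\label{eq:chord}f(q_i)-f(q_{i+1})\leq\tfrac14\mu\alpha G+2L\alpha^2.\end{equation}
At least one of the following cases applies.
\begin{itemize}
\item $\rho\leq s$. The chord lies within distance $2\rho$ of $y_i$, so $\|\nabla f\|\leq G+2L\rho$ on it. The left side of \eqref{eq:chord} is at most $\eta G+2L\eta\rho$, which gives the claim.
\item $\rho>s\geq\sqrt{\Delta/L}$. By \eqref{eq:select} we have $f(q_{i+1})\leq f(x_0)$. Hence $\|\nabla f(q_{i+1})\|^2\leq2L(f(q_{i+1})-f^*)\leq2L^2s^2$. The left side of \eqref{eq:chord} is at most $\sqrt2Ls\eta+L\eta^2/2\leq2L\alpha^2$.
\item $f$ is convex. Then $f$ decreases along the chord no faster than it does at $y_0=x_{k-1}$. By the induction hypothesis, the left side of \eqref{eq:chord} is at most $\eta\|\nabla f(x_{k-1})\|\leq8L\alpha\eta/\mu\leq2L\alpha^2$.
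\end{itemize}
Combining \eqref{eq:poll}, \eqref{eq:select} and \eqref{eq:chord} gives $\mu\alpha G-L\alpha^2\leq\frac14\mu\alpha G+2L\alpha^2$, which is \eqref{eq:key}.
\end{proof}

\subsection{Nonconvex case}

Let $k(\epsilon)$ be the least $k\geq0$ with $4L\alpha_k/\mu\leq\epsilon$; that is, $k(\epsilon)=\max\{0,\lceil\log_2(4L\alpha_0/(\mu\epsilon))\rceil\}$. If $k(\epsilon)\geq1$, then $\alpha_{k(\epsilon)}>\mu\epsilon/(8L)$. Summing the geometric series in Lemma~\ref{lem:work}, we obtain for every $s$
\begin{equation}\label{eq:N}N(k(\epsilon))\leq(P+1)\left(k(\epsilon)+\frac{64LR}{\mu^2\epsilon}+\frac{86L^2R\min\{R,s\}}{\mu^2\epsilon^2}\right).\end{equation}

\begin{theorem}[Nonconvex case]\label{thm:nonconvex}
Let $\sqrt{\Delta/L}\leq s\leq\infty$ and $\epsilon>0$. Then $\|\nabla f(x_k)\|\leq\epsilon$ for all $k\geq k(\epsilon)$, and the number of comparisons needed to reach $x_{k(\epsilon)}$ is bounded by \eqref{eq:N}.
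\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:key} and the definition of $k(\epsilon)$.
\end{proof}

Two remarks are in order.
\begin{itemize}
\item With the tournament poll, the leading term of \eqref{eq:N} is $O(nL^2R^2/\epsilon^2)$ for $s=\infty$, and $O(nL^{3/2}\Delta^{1/2}R/\epsilon^2)$ for $s=\sqrt{\Delta/L}$.
\item For $s=\infty$ the method uses no information about $f$ besides comparisons. So one and the same point $x_k$ satisfies \eqref{eq:key} for {\em every} smooth function that ranks points as $f$ does, each with its own constant $L$.
\end{itemize}

\subsection{Convex case}

\begin{theorem}[Convex case]\label{thm:convex}
Let $f$ be convex, $s=0$ and $k=k(\epsilon/R)$. Then $f(x_k)-f^*\leq\epsilon$ and
\[N(k)\leq(P+1)\left(k+\frac{64LR^2}{\mu^2\epsilon}\right).\]
\end{theorem}
\begin{proof}
By convexity and Lemma~\ref{lem:key}, $f(x_k)-f^*\leq\|\nabla f(x_k)\|\,\|x_k-x_*\|\leq\epsilon$. Now use \eqref{eq:N}.
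\end{proof}

\subsection{Strongly convex case}

\begin{theorem}[Strongly convex case]\label{thm:strong}
Let $f$ be $\lambda$-strongly convex and $s=0$. For all $k\geq0$,
\[f(x_k)-f^*\leq\frac{8L^2\alpha_0^2}{\lambda\mu^24^k}\qquad\text{and}\qquad N(k)\leq(P+1)\left(1+\frac{64L}{\lambda\mu^2}\right)k.\]
\end{theorem}
\begin{proof}
The first bound follows from \eqref{eq:key} and $f(x)-f^*\leq\|\nabla f(x)\|^2/(2\lambda)$. If $f(y)\leq f(x)$, strong convexity gives $\|y-x\|\leq2\|\nabla f(x)\|/\lambda$. Hence $R_j\leq16L\alpha_j/(\lambda\mu)$ for all $j\geq1$, and Lemma~\ref{lem:work} gives the second bound.
\end{proof}

\begin{itemize}
\item For a fixed set $D$, the leading terms in Theorems~\ref{thm:convex} and \ref{thm:strong} agree up to constants with those of SDS for $c=L/2$.
\item One need not know whether $f$ is convex. Given a budget, spend half of it on ODS with $s=0$. Restart from the last iterate, spend the rest with $s=\infty$, and return the last iterate. Function values never increase, so the returned point enjoys the function value guarantees of Theorems~\ref{thm:convex} and \ref{thm:strong}, as well as Theorem~\ref{thm:nonconvex} with $s=\infty$, at twice the cost.
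\end{itemize}

\section{The price of dropping sufficient decrease}\label{sec:price}

Fix $x_0=0$. Let $\mathcal F$ be the set of $L$-smooth functions on $\R^n$ for which $f(0)-\inf f\leq\Delta$ and the level set $\{x:f(x)\leq f(0)\}$ has diameter at most $R$. We now allow $R=\infty$. We may assume that $\Delta\leq LR^2$, since a larger $\Delta$ does not change $\mathcal F$.

A {\em test} takes two points $x,y$ and a number $\xi$, and returns the sign of $f(x)-f(y)-\xi$. This covers sufficient decrease conditions with any forcing function. A comparison is a test with $\xi=0$. Let $N_{\rm cmp}$ be the least $N$ for which some randomized algorithm makes at most $N$ comparisons and returns a point $\hat x$ with
\[\Prob\left(\|\nabla f(\hat x)\|>\epsilon\right)\leq\delta\qquad\text{for every }f\in\mathcal F.\]
The algorithm may depend on $n,L,\Delta,R,\epsilon,\delta$, and may query and return arbitrary points. Define $N_{\rm test}$ in the same way, with tests in place of comparisons.

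\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $0\leq\delta\leq1/4$ and $\Delta\leq LR^2$. Suppose that the number $\Gamma$ in \eqref{eq:Gamma} is finite, and put $T=L\Delta/\epsilon^2$. If $T\geq C_0\Gamma^2$ and $n\geq C_0\Gamma^2T\log(\Gamma^2T)$, then
\[\frac{n\Gamma T}{C_0}\leq N_{\rm cmp}\leq C_0\,n\Gamma T\qquad\text{and}\qquad\frac{nT}{C_0}\leq N_{\rm test}\leq C_0\,nT.\]
The upper bounds need only $n\geq2$ and $T\geq1$. For $\delta=0$ they are attained by deterministic algorithms.
\end{theorem}

\subsection{Upper bounds}

We use the tournament poll. Suppose first that $R<\infty$. Run ODS with $s=\sqrt{\Delta/L}$ and $\alpha_0=2R$, so that Assumption~\ref{ass:init} holds, and return $x_{k(\epsilon)}$. Since $1\leq LR/\epsilon=R\sqrt{L/\Delta}\,\sqrt T$, Theorem~\ref{thm:nonconvex} gives the deterministic bound $O(nTR\sqrt{L/\Delta})$.

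For the other two bounds, put $\alpha=\mu\epsilon/(2L)$ and $y_0=0$, and compute $y_{t+1}=\Poll(y_t,\alpha)$ for $t=0,\dots,l-1$. By \eqref{eq:poll}, $y_t$ is $\epsilon$-stationary whenever
\begin{equation}\label{eq:small}f(y_t)-f(y_{t+1})\leq L\alpha^2.\end{equation}
If a poll fails we are done, so assume that none does. Then \eqref{eq:small} is violated for at most $\Delta/(L\alpha^2)=4T/\mu^2$ indices $t$. If $\delta>0$, take $l=\lceil4T/(\delta\mu^2)\rceil$ and return $y_t$ for a uniformly random $t<l$. This shows that $N_{\rm cmp}=O(nT/\delta)$.

If tests are available, take $l=\lceil4T/\mu^2\rceil$, so that $f(y_l)\geq f(y_0)-lL\alpha^2$. Run Algorithm~\ref{alg:select} with the numbers $f(y_0)-tL\alpha^2$ in place of $f(q_t)$. By the proof of Lemma~\ref{lem:select}, it finds an index satisfying \eqref{eq:small}. Hence $N_{\rm test}=O(nT)$.

\subsection{A long chain with a small slope}

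For the lower bounds we construct a function $F$ with bounded Hessian and range of order $BK^2$ below its initial value. Finding a point with small gradient will take $\Omega(nBK^2)$ tests. We then cut the range into $B$ bands and flatten all but one of them. This reduces the optimality gap to $O(K^2)$, and no comparison can reveal which band was spared.

Flattening preserves smoothness only if $\|\nabla F\|=O(K)$, whereas a standard chain with $BK^2$ links has slope of order $K\sqrt B$. We therefore split the chain into $B$ stages, of which at most two are active at any point. A second block of variables will make every link cost $\Omega(n)$ tests.

Fix integers $B\geq1$ and $K\geq54B$, and put
\[M=BK^2,\qquad H=200K^2,\qquad S=18BK.\]
Below, $C$ denotes absolute constants whose value may change from line to line. Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\leq2$. Let
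\[\omega(t)=t\,\sigma(2-|t|),\qquad\kappa(t)=\sigma(3-|t|)^2,\qquad\zeta(t)=t\,\sigma(t-1),\qquad\chi(t)=\sigma(|t|-1).\]
Note that $|\omega|\leq2$, $-4\leq\omega'\leq1$, $|\kappa'|\leq4\sqrt\kappa$ and $\max\{t,0\}\leq\zeta(t)+2$.

{\em Stage} $b\in\{1,\dots,B\}$ consists of the indices $I_b=\{(b-1)K^2+1,\dots,bK^2\}$. We call its last index {\em long} and the others {\em short}. Define $\theta_j$ by $\theta_j(0)=0$ and
\[\theta_j'(t)=17\,\sigma(2|t|-1)\cdot\begin{cases}\sigma(4-|t|)&\text{if $j$ is short,}\\ \sigma(2BK+1-t)&\text{if $j$ is long.}\end{cases}\]
For $z\in\R^M$ and $a\in[0,1]$ let
\[\Lambda_b(z)=\sum_{j\in I_b}\omega(z_j)\,\sigma\Big(1-\sum_{i\in I_b,\,i<j}\kappa(z_i)\Big),\qquad E_b(z,a)=\sum_{j\in I_b}\theta_j(z_j)+a\Lambda_b(z).\]
The functions $\theta_j$ reward coordinates that have already left the origin. The term $\Lambda_b$ points to the next coordinate, and $a$ turns this hint on or off. To pass between stages, put $\tau_0=1$, $\tau_B=0$ and
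\[r_b(z)=\Big(\sum_{i=b}^B\zeta(z_{iK^2})^2\Big)^{1/2},\qquad\tau_b(z)=\sigma\left(\frac{r_b(z)}K-b\right),\qquad1\leq b<B.\]
Finally, let
\begin{equation}\label{eq:Phi}\Phi=\sum_{b=1}^B(\tau_{b-1}-\tau_b)\big((b-1)H+E_b\big)=E_1+\sum_{b=1}^{B-1}\tau_b\,(H+E_{b+1}-E_b).\end{equation}

\begin{lem}\label{lem:chain}
The function $\Phi$ is $C^\infty$. For $\|z\|\leq K^2$ and $a\in[0,1]$ it has the following properties.
\begin{itemize}
\item[(i)] $\Phi(0,a)=0$, $|\Phi|\leq BH$, $\|\nabla_z\Phi\|\leq CK$, $|\partial_a\Phi|\leq2$ and $\|\nabla^2\Phi\|\leq C$.
\item[(ii)] If $z_M\leq2BK$, then $\|\nabla_z\Phi(z,1)\|\geq1/2$.
\item[(iii)] $\ve{\nabla_z\Phi}z\leq9BK\|\nabla_z\Phi\|$.
\end{itemize}
\end{lem}
\begin{proof}
{\em One stage.} The $j$th term of $\Lambda_b$ vanishes with all its derivatives unless $|z_j|<2$ and $|z_i|>2$ for all earlier $i\in I_b$. So at most one term is active at any point. For that term the inner sum $m=\sum_i\kappa(z_i)$ is below 1, whence $\|\nabla m\|^2\leq16m\leq16$. Also, $\nabla^2m$ is diagonal with bounded entries. Thus $|\Lambda_b|\leq2$, and the first two derivatives of $\Lambda_b$ are bounded by $C$. We have $|\theta_j|\leq68$ for short $j$ and $|\theta_j(t)|\leq17|t|$ for long $j$. Therefore
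\begin{equation}\label{eq:Eb}|E_b|\leq H/2,\qquad\|\nabla E_b\|\leq CK,\qquad\|\nabla^2E_b\|\leq C.\end{equation}

Let $j\in I_b$. We always have $\partial_j\Lambda_b\geq-16$, and $\partial_j\Lambda_b<0$ is possible only if $1<|z_j|<3$. Since $\theta_j'\geq0$, and $\theta_j'(t)=17$ for $1\leq|t|\leq3$, it follows that
\begin{equation}\label{eq:mono}\partial_jE_b\geq0\quad\text{everywhere},\qquad\partial_jE_b\geq1\quad\text{if }1\leq|z_j|\leq3.\end{equation}
Next we show that
\begin{equation}\label{eq:push}z_{bK^2}\leq2BK\quad\Longrightarrow\quad\partial_jE_b(z,1)\geq1\text{ for some }j\in I_b.\end{equation}
Let $j$ be the first index in $I_b$ with $|z_j|\leq3$. If $|z_j|\geq1$, use \eqref{eq:mono}. If $|z_j|<1$, then $\partial_j\Lambda_b=1$. If there is no such index, the long index $j=bK^2$ has $\partial_j\Lambda_b=0$ and $\theta_j'(z_j)=17$.

{\em The active stages.} Given $z$, let $b$ be the first index below $B$ with $r_b<(b+1)K$, and let $b=B$ if there is none. Since $r_1\geq r_2\geq\cdots$, we have $\tau_i=1$ for $i<b$ and $\tau_i=0$ for $i>b$. All derivatives of these functions vanish at $z$. Hence the value and the derivatives of $\Phi$ at $(z,a)$ are those of
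\[(b-1)H+E_b+\tau_b\,(H+E_{b+1}-E_b),\]
where the last term is absent if $b=B$. In particular,
\begin{equation}\label{eq:gradPhi}\nabla_z\Phi=(1-\tau_b)\nabla_zE_b+\tau_b\nabla_zE_{b+1}+(H+E_{b+1}-E_b)\nabla\tau_b.\end{equation}
All three terms have nonnegative entries, by \eqref{eq:Eb}, \eqref{eq:mono} and $\zeta\zeta'\geq0$.

(i) The functions $\zeta'$ and $\zeta\zeta''$ are bounded, so $\|\nabla r_b\|\leq C$ and $\|\nabla^2r_b\|\leq C/r_b$ where $r_b>0$. As $\tau_b=0$ for $r_b\leq K$, the function $\tau_b$ is smooth, with $\|\nabla\tau_b\|\leq C/K$ and $\|\nabla^2\tau_b\|\leq C/K^2$. Together with \eqref{eq:Eb} and $|\Lambda_b|\leq2$, this gives (i).

(ii) If $b<B$, then $z_{bK^2}$ and $z_{(b+1)K^2}$ are at most $r_b+2\leq2BK$. So \eqref{eq:push} applies to both active stages, and one of them has weight at least $1/2$ in \eqref{eq:gradPhi}. If $b=B$, apply \eqref{eq:push} to stage $B$.

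(iii) Since $\nabla_z\Phi\geq0$, it suffices to bound by $9BK$ the norm of the vector with entries $\max\{z_j,0\}$, taken over those $j$ with $\partial_j\Phi\neq0$. At most $2K^2$ such indices are short. They have $|z_j|\leq4$ and contribute at most $6K$. If $b<B$, the long ones are among $bK^2,\dots,BK^2$ and contribute at most $r_b+2\sqrt B\leq3BK$. If $b=B$, the only possible long one is $M$, and then $z_M\leq2BK+1\leq3BK$.
\end{proof}

\subsection{The hard function}

Write points of $\R^n$ as $p=(x,y)\in\R^{\lceil n/2\rceil}\times\R^{\lfloor n/2\rfloor}$. Let $U=[u_1,\dots,u_M]$ and $V=[v_1,\dots,v_M]$ have orthonormal columns in the first and second factor, respectively. Define
\[\pi(x)=\sigma(3-\|x\|/S)\,x,\qquad z=U^\top\pi(x),\qquad w=y-\sum_{j=1}^M\chi(z_j)v_j,\qquad a=\sigma(2-4\|w\|).\]
Then $\pi(x)=x$ for $\|x\|\leq2S$, and $\|z\|\leq\|\pi(x)\|\leq3S\leq K^2$ for all $x$. The hint is on only when $w$ is small, that is, when $y$ contains the ``keys'' $v_j$ of the links passed so far. The hard function is
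\begin{equation}\label{eq:F}F(x,y)=-\Phi(z,a)+100\left(\sqrt{1+\|w\|^2}-1\right)+W(\|x\|)+W(\|y\|).\end{equation}
Here $W(0)=0$ and $W'(t)=C_1K\sigma(t/S-1)$, where the absolute constant $C_1\geq1$ is fixed in the next proof.

\begin{lem}\label{lem:F}
For all $U$ and $V$:
\begin{itemize}
\item[(i)] $F(0)=0$, $F\geq-BH$, $\|\nabla F\|\leq CK$ and $\|\nabla^2F\|\leq C$. The set $\{F\leq0\}$ has diameter at most $CBK$.
\item[(ii)] $\|\nabla F\|\geq1/6$ at every point with $|z_M|\leq1/2$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The map $x\mapsto z$ has first derivative bounded by $C$ and second derivative bounded by $C/S\leq C/K$. Since $V$ has orthonormal columns, $w$ and $a$ have first and second derivatives bounded by $C$. By Lemma~\ref{lem:chain}(i) and the chain rule, the sum $F_0$ of the first two terms in \eqref{eq:F} has $\|\nabla F_0\|\leq CK$ and $\|\nabla^2F_0\|\leq C$. Choose $C_1$ so that $\|\nabla F_0\|\leq C_1K-1$. The last two terms have gradients bounded by $C_1K$ and Hessians bounded by $2C_1K/S\leq C$. Finally, $F_0\geq-BH$. So $F\leq0$ forces both $\|x\|$ and $\|y\|$ to be at most $2S+BH/(C_1K)\leq CBK$.

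(ii) If $\|x\|\geq2S$, then $W'(\|x\|)=C_1K$ and hence $\|\nabla_xF\|\geq1$.

Suppose that $\|w\|\geq1/4$. As a function of $\|w\|$, the second term of \eqref{eq:F} has slope at least 24, and the first has slope at most $2\cdot8$ in absolute value. Thus $\nabla_yF=\beta w/\|w\|+\gamma y$ with $\beta\geq8$ and $\gamma\geq0$. If $\gamma>0$, then $\|y\|>S\geq\sqrt M\geq\|y-w\|$, and so $\ve yw\geq0$. Hence $\|\nabla_yF\|\geq8$.

It remains to consider $\|x\|<2S$ and $\|w\|<1/4$. Near such a point $\pi(x)=x$, $a=1$ and $\|y\|<S$. Put $g=U\nabla_z\Phi(z,1)$, so that $\|g\|\geq1/2$ by Lemma~\ref{lem:chain}(ii). We have
\[\nabla_xF=-g+\gamma x-U\operatorname{diag}(\chi'(z_j))V^\top\nabla_yF,\]
where $\gamma\geq0$, and $\gamma>0$ only if $\|x\|>S$. In that case Lemma~\ref{lem:chain}(iii) gives $\ve gx\leq9BK\|g\|\leq\frac12\|g\|\|x\|$. So in either case $\|g-\gamma x\|^2\geq\frac34\|g\|^2$. Since $|\chi'|\leq2$,
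\[\sqrt5\,\|\nabla F\|\geq\|\nabla_xF\|+2\|\nabla_yF\|\geq\|g-\gamma x\|\geq\sqrt3/4,\]
and therefore $\|\nabla F\|\geq1/6$.
\end{proof}

\subsection{Every link costs $\Omega(n)$ tests}

For $1\leq j\leq M$, let $F^{[j]}$ be defined by \eqref{eq:F} with $z_i$ replaced by $0$ for all $i>j$, also inside $w$. We say that a point $(x,y)$ {\em opens lock $j$} if
\[|z_j|>2\qquad\text{and}\qquad\Big\|y-\sum_{i\leq j}\chi(z_i)v_i\Big\|<\frac12.\]
Both $F^{[j]}$ and this condition involve only the first $j$ columns of $U$ and $V$.

\begin{lem}\label{lem:local}
If a point $p$ has $|z_i|\leq1/2$ for all $i>j$ and does not open lock $j$, then $F(p)=F^{[j]}(p)$.
\end{lem}
\begin{proof}
On $[-1/2,1/2]$ the functions $\theta_i$, $\zeta$ and $\chi$ vanish, and $\kappa=1$. So $w=y-\sum_{i\leq j}\chi(z_i)v_i$, and replacing $z_i$ by 0 for $i>j$ changes nothing except the factors $\omega(z_i)$. Suppose that such a factor, with $i\in I_b$, has a nonzero coefficient in \eqref{eq:Phi}. Then $a>0$, so $\|w\|<1/2$. We claim that $|z_{i-1}|>2$.

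If $i$ is not the first index of $I_b$, this follows from the definition of $\Lambda_b$. If it is the first, then $b\geq2$ because $i>j\geq1$. The weight $\tau_{b-1}-\tau_b$ is nonzero, so $r_{b-1}>K$. All long indices after $i-1$ exceed $j$, so $r_{b-1}=\zeta(z_{i-1})$, and the claim follows again.

The claim forces $i-1=j$. Then $p$ opens lock $j$, a contradiction.
\end{proof}

We use the standard bound on spherical caps \cite[Lemma 2.2]{Ball}. If $v$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|e\|\leq1$, then
\begin{equation}\label{eq:cap}\Prob(\ve ve\geq t)\leq\exp(-dt^2/2),\qquad t>0.\end{equation}

\begin{lem}\label{lem:hide}
Let $n\geq C(BK)^2\log(BK)$ with $C$ large enough, and let $U$ and $V$ be independent and uniformly distributed. Any algorithm that makes $N\leq nM/50$ tests on $F$ returns, with probability at least $1/2$, a point with $\|\nabla F\|\geq1/6$.
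\end{lem}
\begin{proof}
By conditioning on its random choices we may take the algorithm to be deterministic. Let $p_1,\dots,p_{2N}$ be the points in its tests, and let $p_{2N+1}$ be its output. We run the algorithm against a simulated oracle, which keeps a counter $j$, initially 1, and treats the points in order. If $j<M$ and $p_t$ opens lock $j$, it increases $j$ by one. It then assigns to $p_t$ the value $F^{[j]}(p_t)$. Tests are answered using the assigned values. Let $j_t$ be the counter just before $p_t$ is treated. Consider two events in the simulated run:
\begin{align*}
\mathcal A&=\{\text{for some $t$ and some $i>j_t$, the point $p_t$ has $|z_i|>1/2$}\},\\
\mathcal B&=\{j_{2N+1}=M\}.
\end{align*}

Outside $\mathcal A$, all assigned values are true values of $F$. This is clear if $j_t=M$. If $p_t$ does not open lock $j_t$, it follows from Lemma~\ref{lem:local}. If $p_t$ opens lock $j_t<M$, it cannot open lock $j_t+1$, and we apply Lemma~\ref{lem:local} with $j=j_t+1$. So outside $\mathcal A$ the simulated run is the true run. Outside $\mathcal A\cup\mathcal B$ its output has $|z_M|\leq1/2$, and Lemma~\ref{lem:F}(ii) applies. It remains to show that each event has probability at most $1/4$. We may assume that $\lfloor n/2\rfloor-M\geq n/4$.

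{\em Event $\mathcal A$.} The event $\{j_t=j\}$, and the point $p_t$ on this event, are determined by the first $j$ columns of $U$ and $V$. Given these columns, each $u_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension at least $n/4$. Since $\|\pi(x)\|\leq3S$, the bound \eqref{eq:cap} gives
\[\Prob(\mathcal A)\leq2(2N+1)M\exp\left(-\frac n{288S^2}\right)\leq nM^2\exp\left(-\frac n{288S^2}\right)\leq\frac14,\]
where the last step uses the assumption on $n$.

{\em Event $\mathcal B$.} On $\mathcal B$ there are times $t_1<\dots<t_{M-1}\leq2N$ such that $p_{t_j}$ opens lock $j$ for each $j$. There are at most $4^N$ choices of these times, and at most $3^N$ sequences of answers. Fix one of each. This fixes the points $p_{t_1},\dots,p_{t_{M-1}}$, and we bound the unconditional probability that these fixed points open their locks.

Condition on $U$ and $v_1,\dots,v_{j-1}$. A fixed point opens lock $j$ only if $\|v_j-q\|<1/2$, where $q=y-\sum_{i<j}\chi(z_i)v_i$ is now a fixed vector. This requires $q\neq0$ and $\ve{v_j}{q/\|q\|}\geq\sqrt3/2$. By \eqref{eq:cap}, it has conditional probability at most $\exp(-3n/32)$. Multiplying over $j$ and summing over all choices, we get
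\[\Prob(\mathcal B)\leq12^N\exp\left(-\frac{3n(M-1)}{32}\right)\leq\frac14,\]
because $N\leq nM/50$ and $M\geq54^2$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}

The {\em bands} $J_1=[-H,\infty)$ and $J_b=[-bH,-(b-1)H]$, $2\leq b\leq B$, cover the range of $F$. Define $\varphi_b$ by $\varphi_b(0)=0$ and
\[\varphi_b'(t)=\frac1B+\left(1-\frac1B\right)\max\left\{0,\;1-\frac{\operatorname{dist}(t,J_b)}H\right\},\]
and let $f_b=\varphi_b\circ F$. The derivative $\varphi_b'$ takes values in $[1/B,1]$, is $(1/H)$-Lipschitz, and equals 1 on $J_b$. By Lemma~\ref{lem:F}(i), the gradient $\nabla f_b=\varphi_b'(F)\nabla F$ is Lipschitz with constant $C+(CK)^2/H$. Moreover,
\[f_b(0)-\inf f_b\leq\int_{-BH}^0\varphi_b'(t)\,dt\leq3H,\qquad\{f_b\leq0\}=\{F\leq0\}.\]
So there is an absolute constant $C_*\geq1$ such that every $f_b$ is $C_*$-smooth, has gap at most $C_*K^2$, and has an initial level set of diameter at most $C_*BK$.

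Consider an ordinal algorithm with at most $nM/50$ comparisons. By Lemma~\ref{lem:hide}, there are $U$ and $V$ for which its output $\hat p$ on $F$ satisfies $\|\nabla F(\hat p)\|\geq1/6$ with probability at least $1/2$. Hence, for some $b$,
\[\Prob\left(\|\nabla F(\hat p)\|\geq\tfrac16\ \text{ and }\ F(\hat p)\in J_b\right)\geq\frac1{2B}.\]
Since $\varphi_b$ is strictly increasing, the algorithm behaves identically on $F$ and on $f_b$. Also, $\nabla f_b=\nabla F$ wherever $F\in J_b$. So on $f_b$ it returns a point with $\|\nabla f_b\|\geq1/6$ with probability at least $1/(2B)$.

It remains to choose the scale. Let
\[B=\left\lfloor\min\left\{\frac1{4\delta},\,R\sqrt{\frac L\Delta}\right\}\right\rfloor,\qquad K=\left\lfloor\frac{\sqrt T}{7C_*^2}\right\rfloor,\qquad\ell=\frac{7C_*\epsilon}L,\qquad f(p)=7\epsilon\ell\,f_b(p/\ell).\]
We have $\max\{1,\Gamma/8\}\leq B\leq\Gamma$. For $C_0$ large, the hypotheses of the theorem give $K\geq54B$ and the condition on $n$ in Lemma~\ref{lem:hide}. Note that $C_*K\ell\leq\sqrt{\Delta/L}$. The function $f$ is $L$-smooth, its gap is at most $L\ell^2K^2\leq\Delta$, and its level set has diameter at most $C_*BK\ell\leq R$. So $f\in\mathcal F$ for all $U$, $V$ and $b$.

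Under this scaling, gradient norm $1/6$ becomes $7\epsilon/6>\epsilon$. Every ordinal algorithm with at most $nM/50$ comparisons therefore fails on some $f\in\mathcal F$ with probability at least $1/(2B)>\delta$. Hence
\[N_{\rm cmp}>\frac{nBK^2}{50}\geq\frac{n\Gamma T}{C_0}.\]

For $N_{\rm test}$, take $B=1$ instead. Then $f_1=F$, and Lemma~\ref{lem:hide} applies directly to algorithms that use tests. With at most $nK^2/50$ tests they fail with probability at least $1/2>\delta$, so $N_{\rm test}\geq nT/C_0$. \qed

\section{Conclusion}\label{sec:conclusion}

Direct search does not need a forcing constant to have a polynomial guarantee for the point it returns. On a bounded level set, a rule based on path length and a bisection against the chord can take its place. In the convex and strongly convex cases this costs only a constant factor relative to optimally tuned SDS. In the nonconvex case it costs the factor $\min\{1/\delta,R\sqrt{L/\Delta}\}$, and no ordinal method can avoid this factor.

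Our lower bounds are high-dimensional. Some condition on $n$ is necessary, since for $n=1$ and $R<\infty$ a bracketing search needs only logarithmically many comparisons. The complexity in intermediate dimensions remains open, as does the regime in which $L\Delta/\epsilon^2$ is small compared with $\Gamma^2$.

\end{document}
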